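# Posterior Contraction for Univariate-Guided Sparse Regression with Same-Sample Guidance

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian Univariate-Guided Sparse Regression (BUGS; Das, 2026) lets marginal association scores adjust the scales of a regularized horseshoe prior. Its contraction theorem gives the squared rate $s\log p/n$ under four restrictions: guidance independent of the response, known variance, $p=O(n)$, and assumed testing and sieve conditions. We remove all four and sharpen the rate, after multiplying the hyperprior of the global parameters by one explicit factor. Under a sparse eigenvalue condition, the resulting posterior contracts at the squared rate $\{s\log(ep/s)+\log n\}/n$ simultaneously over all bounded guidance vectors. The guidance may therefore be any function of the data, and $p$ may be nearly exponential in $n$. Informative independent guidance improves the rate further, down to $s/n$. Some change of the prior is unavoidable: with its default same-sample guidance, the original BUGS posterior is inconsistent, even for orthogonal designs. The factor has an exponent $\alpha$, and the transition from minimax contraction to inconsistency occurs at $\alpha=1$.

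## 1 Introduction

In genomic regression, predictors often outnumber subjects by several orders of magnitude, and marginal associations are among the few summaries that remain cheap to compute. Sure independence screening uses them to discard variables (Fan and Lv, 2008), and the uniLasso uses them to guide a penalized fit (Chatterjee et al., 2025). Das (2026) places them inside the regularized horseshoe prior (Carvalho et al., 2010; Piironen and Vehtari, 2017). In the default version of his method, BUGS, the same response enters both the prior and the likelihood.

Contraction theory for continuous shrinkage mostly concerns priors that depend on the data through at most one global parameter. Adaptive rates are known for normal means (van der Pas et al., 2017; Song, 2020), and for orthogonal designs with unknown variance (Wakayama, 2026). For general designs with $p\gg n$, Song and Liang (2023) obtain the squared rate $s\log p/n$ with unknown variance and a small deterministic global scale. The minimax rate $s\log(ep/s)/n$ is attained by priors with exact zeros (Gao et al., 2020; Belitser and Ghosal, 2020). These results do not allow $p$ separate prior scales to be chosen freely from the response.

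For BUGS, Theorem 2 of Das (2026) gives the squared rate $s\log p/n$. It assumes fixed or independent guidance, known variance, and the existence of suitable tests and sieves. Its operator-norm condition forces $p=O(n)$. Das lists same-sample guidance and the regime $p/n\to\infty$ as open problems.

We address both, using a calibrated hyperprior that does not depend on the sparsity.

1. The calibrated posterior attains the minimax rate for every bounded guidance vector at once, with unknown variance and $p\gg n$. No testing or sieve condition is assumed (Theorem 2 and Corollary 1).
2. With independent guidance, the rate adapts to the quality of the guidance. If the guidance singles out $m$ candidates, then $\log(ep/s)$ is replaced by $\log(em/s)$, up to an additive polylogarithmic term (Corollary 2).
3. Without calibration, the same-sample extension of Das's theorem is false. The posterior prediction error stays bounded away from zero (Theorem 3).

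The main tool is a monotone comparison of marginal likelihoods (Lemma 1). It controls all guidance vectors through one data-independent prior.

## 2 Calibrated Marginally Guided Prior

### 2.1 Model setup

We observe
$$y=X\beta_0+\varepsilon,\qquad \varepsilon\sim N_n(0,\sigma_0^2I_n),$$
where $\sigma_0>0$ is fixed. The design has columns $x_1,\dots,x_p$ and is deterministic unless stated otherwise. The vector $\beta_0$ is supported in a set $S_0$ of size $s\ge1$. We write $\ell=\log(np)$, and $\|\cdot\|$ denotes the Euclidean norm.

### 2.2 Guidance statistics and ceilings

A guidance vector is any $z\in[-C_z,C_z]^p$, where $C_z>0$ is fixed. The default guidance $z^*$ of Das (2026) starts from the numbers $\log(|x_j^\top y|/n+\epsilon)$, with $\epsilon>0$ fixed. These are standardized by their empirical mean and standard deviation, and then clipped to $[-C_z,C_z]$.

A *ceiling* is a deterministic vector $\bar z\in[-C_z,C_z]^p$. It admits the guidance vectors
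$$\mathcal Z=\{z:-C_z\le z_j\le\bar z_j\text{ for all }j\}.$$
For same-sample guidance we take $\bar z\equiv C_z$, which admits every guidance vector. For guidance built from independent data, we may condition on those data and take $\bar z=z$.

### 2.3 Prior hierarchy and calibration

The BUGS hierarchy is
$$\beta_j\mid\cdot\sim N\Big(0,\ \sigma^2\frac{c^2\tau^2\lambda_j^2e^{\eta z_j}}{c^2+\tau^2\lambda_j^2e^{\eta z_j}}\Big),$$
$$\lambda_j\sim C^+(0,1),\quad \tau\sim C^+(0,\tau_0),\quad c^2\sim \mathrm{IG}(a_c,b_c),\quad \eta\sim N^+(0,\sigma_\eta^2),\quad \sigma^2\sim\mathrm{IG}(a_\sigma,b_\sigma),\tag{1}$$
with independent components and fixed positive hyperparameters. All our results also hold when $\sigma=\sigma_0$ is known. Define
$$t_j=\sqrt n\,\tau e^{\eta z_j/2},\qquad \bar t_j=\sqrt n\,\tau e^{\eta\bar z_j/2},\qquad K=\sum_{j=1}^p\bar t_j^{\,\alpha}.$$
The *calibrated prior* changes only the joint density of $(\tau,\eta)$, to
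$$\pi_{a,\alpha}(\tau,\eta)\propto\pi(\tau)\,\pi(\eta)\,e^{-aK}.\tag{2}$$
The choice $a=0$ gives the original hierarchy. The choice $(\alpha,a)=(1/2,3)$ satisfies our contraction theorem. As in Das (2026), the posterior $\Pi(\cdot\mid y,z)$ is computed with $z$ held fixed, even when $z$ is a function of $y$.

### 2.4 Relation to data-dependent and penalized priors

The empirical Bayes theory of Donnet et al. (2018) covers the range of the estimated hyperparameter by small balls. For $\mathcal Z=[-C_z,C_z]^p$, such a covering is exponentially large in $p$. Martin et al. (2017) use the data to centre a prior with exact zeros, and temper the likelihood. Busatto and van de Wiel (2023) let external information adjust horseshoe scales.

Penalizing the global scale is not a new idea. Wakayama (2026) multiplies the half-Cauchy density by the unguided version of (2) with $\alpha=1$, in orthogonal designs. Zhai and Ročková (2026) use an exponential hyperprior. Here we take $\alpha<1$ and penalize $\tau$ and $\eta$ jointly, to offset the reuse of the response.

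## 3 Posterior Representation

Put $U=X/\sqrt n$, with columns $u_j$, and $\theta=\sqrt n\beta/\sigma_0$. In this section, in Theorem 1 and in the proofs, we measure $y$, $\varepsilon$ and $\sigma$ in units of $\sigma_0$. In (1), this only rescales $b_\sigma$. Then $y=U\theta_0+\varepsilon$ with $\varepsilon\sim N(0,I_n)$, and
$$\theta\mid V,\sigma\sim N(0,\sigma^2V),\qquad V=\mathrm{diag}(v_j),\qquad v_j=\{(nc^2)^{-1}+(t_j\lambda_j)^{-2}\}^{-1}.$$
Let
$$F_V=y^\top(I+UVU^\top)^{-1}y=\min_\theta\Big\{\|y-U\theta\|^2+\sum_j\theta_j^2/v_j\Big\},\tag{3}$$
with minimizer $\hat\theta_V$. Define
$$\Psi(x)=\int(2\pi\sigma^2)^{-n/2}e^{-x/(2\sigma^2)}\,d\pi(\sigma^2),\qquad \Lambda(V)=\frac{\det(I+UVU^\top)^{-1/2}\,\Psi(F_V)}{\Psi(\|\varepsilon\|^2)}.$$
The numerator of $\Lambda(V)$ is the marginal density of $y$ given $V$.

Let $\mu_z$ be the law of $(\tau,\eta,c,V)$ under (1), multiplied by $e^{-aK}$. Its total mass is at most one. The posterior of these variables is proportional to $\Lambda\,d\mu_z$, and
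$$\sigma^2\mid V,y\sim\mathrm{IG}\Big(a_\sigma+\frac n2,\ b_\sigma+\frac{F_V}2\Big),\qquad \theta\mid\sigma,V,y\sim N\big(\hat\theta_V,\ \sigma^2(U^\top U+V^{-1})^{-1}\big).\tag{4}$$
The first formula is omitted when $\sigma$ is known. In the sampler of Das (2026), calibration only adds $-aK$ to the log conditional densities of $\tau$ and $\eta$.

## 4 Theoretical Properties

Complete proofs are given in the Supplementary Material below.

### 4.1 Properties of the guided posterior

We assume:

- **(C1)** Sparsity: $s\ell=o(n)$.
- **(C2)** Normalization: $\|x_j\|^2\le n$ for all $j$.
- **(C3)** Signal size: $\|\beta_0\|_\infty\le n^B$ for a fixed $B$.
- **(C4)** Calibration: $0<\alpha<1$ and $a>1/\alpha$.

Constants may depend on $\alpha,a,B,C_z,\sigma_0$ and the hyperparameters in (1).

To state the design condition, let $\rho_j=\#\{k:\bar z_k\ge\bar z_j\}$. For $r\ge1$ put
$$L_j(r)=1+\log_+(\rho_j/r),\qquad \mathcal J_r=\Big\{J\subseteq\{1,\dots,p\}:\sum_{j\in J}L_j(r)\le r\Big\},$$
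$$\phi(r)=\inf\Big\{\frac{\|X\delta\|}{\sqrt n\,\|\delta\|}:\ \delta\ne0,\ \mathrm{supp}\,\delta\subseteq S_0\cup J,\ J\in\mathcal J_r\Big\}.$$
We will need $\phi(r)$ bounded below for $r$ of order $s\ell$. For the constant ceiling, $\mathcal J_r$ consists of the sets of size at most $r/\{1+\log_+(p/r)\}$. If $p\ge n^{1+\zeta}$ for a fixed $\zeta>0$, the requirement is then a sparse eigenvalue condition of order $s$.

The rate is governed by
$$R(z)=\ell+\min_{\eta\ge0}\Big\{\eta^2+\sum_{j\in S_0}\log\Big(e+\frac{N_j(\eta)}s\Big)\Big\},\qquad N_j(\eta)=\sum_{k=1}^pe^{\alpha\eta(\bar z_k-z_j)/2}.\tag{5}$$
Here $N_j(\eta)$ is the effective number of predictors competing with predictor $j$. Since $N_j(0)=p$, we have for $n\ge4$
$$s+\ell\le R(z)\le\ell+s\log(e+p/s)\le2s\ell.\tag{6}$$

We begin with a prior support bound that is uniform in the guidance. Let $W=\prod_{j\in S_0}(1+\theta_{0j}^2)$.

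**Theorem 1 (Uniform prior support).** *Assume (C1)–(C3), $0<\alpha<1$ and $a\ge0$. For large $n$, on the event $n/2\le\|\varepsilon\|^2\le2n$,*
$$\int\Lambda\,d\mu_z\ \ge\ W^{-1}e^{-CR(z)}\ \ge\ e^{-C_1s\ell}\qquad\text{for all }z\in\mathcal Z.$$

For coefficients of order one, $\log W$ is of order $s\log n$. The proof of our main result cancels $W$ against the numerator of the posterior, which is what permits rates below $s\log n/n$.

**Theorem 2 (Posterior contraction under arbitrary guidance).** *Assume (C1)–(C4). There is a constant $M_0$ such that, for large $n$, the following statements hold simultaneously for all $z\in\mathcal Z$, on one event of probability at least $1-1/(np)$.*

*(i) With no further design condition, there is a constant $M$ such that*
$$\Pi\big(\|X(\beta-\beta_0)\|^2>Ms\ell\mid y,z\big)\le e^{-s\ell}.$$

*(ii) If $\phi(2M_0s\ell)\ge\phi_0>0$, there is a constant $M$, depending also on $\phi_0$, such that*
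$$\Pi\Big(\|\beta-\beta_0\|^2+\frac{\|X(\beta-\beta_0)\|^2}n+(\sigma^2-\sigma_0^2)^2>\frac{MR(z)}n\ \Big|\ y,z\Big)\le e^{-R(z)}.$$

Because the event does not depend on $z$, the guidance may be chosen after seeing $y$. The first consequence follows from (6).

**Corollary 1 (Same-sample or uninformative guidance).** *Under the conditions of Theorem 2(ii), every guidance rule with values in $\mathcal Z$ gives the squared contraction rate*
$$\frac{s\log(ep/s)+\log n}{n}.$$
*With $\bar z\equiv C_z$, this includes the default guidance $z^*$.*

The term $\log n$ is redundant when $\log n=O(\log p)$. For $s/p\to0$, the remaining rate is minimax. Indeed, under (C2), every estimator has worst-case squared risk at least a constant times $s\log(p/s)/n$ (Candès and Davenport, 2013).

Useful independent guidance gives a faster rate.

**Corollary 2 (Informative independent guidance).** *Assume the conditions of Theorem 2(ii) with $\bar z=z$. Suppose that $z_j=\max_kz_k$ for all $j\in S_0$. Suppose also that, for some $\Delta>0$, at most $m\le p$ coordinates of $z$ exceed $\max_kz_k-\Delta$. Then the squared contraction rate is at most of order*
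$$\frac{s\log(em/s)+\Delta^{-2}\log^2(p/m)+\ell}{n}.$$

To see this, note that $N_j(\eta)\le m+pe^{-\alpha\eta\Delta/2}$ for $j\in S_0$, and take $\eta=2\log(p/m)/(\alpha\Delta)$ in (5).

The first hypothesis holds when the signal scores reach the clipping level. If $\Delta$ is fixed, $m=O(s)$ and $s\ge\ell^2$, the rate is $s/n$, as if the support were known. The prior uses none of $s$, $m$ and $\Delta$, and Corollary 1 still applies if the guidance is wrong.

We next show that calibration cannot be omitted.

**Theorem 3 (Inconsistency without sufficient calibration).** *Assume (C1), let $p\ge n/2$, and let $\|\beta_0\|$ have a finite limit. Suppose that either*

*(a) $X^\top X=nI_p$, or*

*(b) the columns of $X$ are independent, uniform on the sphere of radius $\sqrt n$, and independent of $\varepsilon$.*

*Use the original hierarchy ($a=0$), or use (2) with $\bar z\equiv C_z$, $\alpha>1$ and any fixed $a>0$. Then there is $\delta_0>0$ such that, with probability tending to one,*
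$$\Pi\big(\|X(\beta-\beta_0)\|^2/n\le\delta_0\mid y,z^*\big)\le e^{-\delta_0n}.$$
*If $p=O(n)$, the same holds for the loss $\|\beta-\beta_0\|^2$.*

In case (a), $\phi\equiv1$. For the same data and guidance, the posterior is therefore minimax under (C4) and inconsistent for every $\alpha>1$. The default guidance assigns larger scales to the null predictors that happen to align with the noise, so fitting the noise increases the marginal likelihood exponentially in $n$.

### 4.2 Active-set posterior

For $A\subseteq\{1,\dots,p\}$, let $\Pi_A$ be the posterior obtained by fixing $\beta_{A^c}=0$ and leaving the hyperprior unchanged. The next result allows $A$, as well as $z$, to be computed from $y$.

**Theorem 4 (Contraction after same-sample screening).** *Assume (C1)–(C3).*

*(i) Under (C4), the conclusions of Theorem 2 hold for $\Pi_A$, simultaneously for all $A\supseteq S_0$ and $z\in\mathcal Z$.*

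*(ii) Let $a=0$ and $s\le m\le p$, and suppose that $r_m=m\log(ep/m)+s\ell=o(n)$. There is a constant $M$ such that, with probability tending to one,*
$$\Pi_A\big(\|X(\beta-\beta_0)\|^2>Mr_m\mid y,z\big)\le e^{-r_m}$$
*for all $A\supseteq S_0$ with $|A|\le m$ and all $z\in[-C_z,C_z]^p$.*

If $A\supseteq S_0$ is independent of $y$, one can instead apply Theorem 2 to the reduced design, summing only over $A$ in $K$. This gives the squared rate $\{s\log(e|A|/s)+\log n\}/n$. It does not require the uniform testing and prior mass assumptions in Theorem 3 of Das (2026).

## 5 Discussion

Whether same-sample guidance is safe depends on the hyperprior. The half-Cauchy tail cannot offset the likelihood gained by fitting noise. The factor (2) offsets it for every bounded guidance rule.

Theorem 2 concerns the calibrated prior. We make no claim about the uncalibrated full posterior under independent guidance, so Theorem 3 does not contradict the contraction theorem of Das (2026). Nor does it conflict with his simulations, since it is asymptotic and $\delta_0$ may be small. We leave open the boundary case $\alpha=1$ and the behaviour of the adaptive BUGS-Active sampler.

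## Supplementary Material: Proofs

### S1 Preliminaries

The constant $C$ may change from line to line, and $n$ is large throughout. We use two standard inequalities.

- A 1-Lipschitz function of a standard Gaussian vector exceeds its mean by $x$ with probability at most $e^{-x^2/2}$.
- For $k,x>0$, $P(|\chi_k^2-k|>2\sqrt{kx}+2x)\le2e^{-x}$.

The function $\Psi$ is decreasing. It is proportional to $(2b_\sigma+x)^{-n/2-a_\sigma}$, or to $e^{-x/2}$ when the variance is known. In both cases,
$$\tfrac18\le-(\log\Psi)'(x)\le3\qquad(n/4\le x\le3n).\tag{7}$$
Restricting its defining integral to $\sigma^2\in[1,1+1/n]$ gives
$$\Psi(x)\ge(Cn)^{-1}(2\pi)^{-n/2}e^{-x/2}\qquad(x\ge0).\tag{8}$$
Since $\|u_j\|\le1$,
$$\frac{\partial}{\partial v_j}\log\det(I+UVU^\top)=u_j^\top(I+UVU^\top)^{-1}u_j\le u_j^\top(I+v_ju_ju_j^\top)^{-1}u_j\le\frac1{1+v_j}.\tag{9}$$
Thus $\det(I+UVU^\top)\le\prod_j(1+v_j)$. As $F_V$ is nonincreasing in each $v_j$, (9) also shows that $\Lambda(V)\prod_j(1+v_j)^{1/2}$ is nondecreasing in each $v_j$.

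Write $E_t$ for expectation over the local scales, given $c$ and $t=(t_j)$. A standard half-Cauchy variable satisfies $E\log(1+t^2\lambda^2)=2\log(1+t)$ and $E(t^2\lambda^2\wedge1)\le4t/\pi$. Since $v_j\le t_j^2\lambda_j^2$, these facts and Jensen's inequality give
$$\frac1{1+t_j}\le E_t(1+v_j)^{-1/2}\le1,\qquad E_t(v_j\wedge1)\le1\wedge\frac{4t_j}\pi.\tag{10}$$
For $0<\alpha<1$, the inequality $(1+t)^\alpha\le1+t^\alpha$ gives
$$\prod_j(1+t_j)\le\prod_j(1+\bar t_j)\le e^{K/\alpha}.\tag{11}$$

### S2 Proof of Theorem 1

Put $w_j^2=1+\theta_{0j}^2$. Restrict to $nc^2\ge2\max_{j\in S_0}w_j^2$. By (C3), this has prior probability at least $e^{-C\ell}$.

For $j\in S_0$, restrict further to $t_j\lambda_j\in[2w_j,4w_j]$. Then $w_j^2\le v_j\le16w_j^2$. The density of $t_j\lambda_j$ is $(2/\pi)t_j/(t_j^2+u^2)$, so
$$E_t\big[(1+v_j)^{-1/2};\ t_j\lambda_j\in[2w_j,4w_j]\big]\ge\frac{t_j}{Cw_j^2(1+t_j^2)}\ge\frac{t_j\wedge1}{Cw_j^2(1+t_j)}.\tag{12}$$
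Taking $\theta=\theta_0$ in (3) gives $F_V\le\|\varepsilon\|^2+s$. By (7) and (9), $\Lambda(V)\ge e^{-3s}\prod_j(1+v_j)^{-1/2}$. Combining (10)–(12),
$$E_t\Lambda\ge W^{-1}e^{-Cs-K/\alpha}\prod_{j\in S_0}(t_j\wedge1).\tag{13}$$

Let $\eta_*$ attain the minimum in (5), and restrict to $\eta\in[\eta_*,\eta_*+1]$. For each such $\eta$, let $\tau_1$ be the value of $\tau$ for which $K=s$, and restrict to $\tau\in[\tau_1,2\tau_1]$. Then $s\le K\le2s$.

Since $|\log\tau_1|\le C(\ell+\eta)$, this set of $(\tau,\eta)$ has probability at least $e^{-C(\ell+\eta_*^2)}$ under (1). On it,
$$t_j^\alpha=\frac K{N_j(\eta)}\ge\frac{s\,e^{-C_z}}{N_j(\eta_*)}.$$
Multiplying (13) by $e^{-aK}$ and integrating proves the first inequality. The second follows from (6) and $\log W\le Cs\ell$. ∎

### S3 A sieve bound uniform in the guidance

**Lemma 1 (Monotone comparison).** *Let $G\ge0$, and suppose that $G(V)\prod_j(1+v_j)^{1/2}$ is nondecreasing in each coordinate. If $0\le t_j\le\bar t_j$ for all $j$, then*
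$$E_tG\le\prod_j(1+\bar t_j)\;E_{\bar t}\,G.$$

*Proof.* Let $\nu_t$ be the product law of $(t_j\lambda_j)_j$, reweighted by $\prod_j(1+v_j)^{-1/2}$ and normalized. The variance $v_j$ is an increasing function of $t_j\lambda_j$, and this function does not depend on $t$.

For $t_j>0$, the ratio of the $j$th marginal density of $\nu_{\bar t}$ to that of $\nu_t$ is therefore proportional to $(t_j^2+u^2)/(\bar t_j^2+u^2)$. This is nondecreasing in $u$, so $\nu_{\bar t}$ stochastically dominates $\nu_t$ in that coordinate. If $t_j=0$, the domination is trivial.

Put $\tilde G=G\prod_j(1+v_j)^{1/2}$. Bounding the normalizing constants by (10),
$$E_tG\le\int\tilde G\,d\nu_t\le\int\tilde G\,d\nu_{\bar t}\le\prod_j(1+\bar t_j)\,E_{\bar t}\,G.\qquad∎$$

Define the sieves
$$\mathcal V_r=\Big\{V:\sum_{j\notin S_0}L_j(r)(v_j\wedge1)\le r\Big\},$$
which increase with $r$.

Let $P_0$ be the projection onto the span of $\{u_j:j\in S_0\}$, and put $U^\circ=(I-P_0)U$. Define $F_V^\circ$ and $\Lambda^\circ(V)$ as in Section 3, with $(U,y)$ replaced by $(U^\circ,\varepsilon)$. They depend on $V$ only through the coordinates outside $S_0$. Finally, put
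$$h_x(V)=\prod_{j\in S_0}(1+v_j)^{-1/2}\ \mathbf 1\Big\{\sum_{j\in S_0}\frac{\theta_{0j}^2}{1+v_j}\le x\Big\}.$$

**Lemma 2 (Uniform sieve bound).** *Assume (C2) and (C4). There is a constant $\gamma\in(0,1/8]$ with the following property. For each $r\ge1$ there is a random variable $T_r$, with $ET_r\le Cne^{-2\gamma r}$, such that for all $z\in\mathcal Z$ and $x\ge s$,*
$$\int_{\mathcal V_r^c}\Lambda\,d\mu_z\le T_r,\qquad \int h_x\,d\mu_z\le\frac{(Cx/s)^s}W,\qquad \int_{\mathcal V_r^c}h_x\Lambda^\circ\,d\mu_z\le\frac{(Cx/s)^s}W\,T_r.$$

*Proof.* Define
$$d\bar\mu=\prod_j(1+\bar t_j)\,d\mu_{\bar z},\qquad T_r=\int_{\mathcal V_r^c}(\Lambda+\Lambda^\circ)\,d\bar\mu.$$
The measure $\bar\mu$ does not depend on the data. By (11), its density relative to (1) with guidance $\bar z$ is at most $e^{-(a-1/\alpha)K}\le1$.

*The mean of $T_r$.* Put $\omega=1-\alpha$ and condition on $(\tau,\eta,c)$. If $K\le r$, then $\rho_j\bar t_j^{\,\alpha}\le K\le r$. Hence $e^{\omega L_j(r)}\le e\max(1,\bar t_j^{\,\alpha-1})$. By convexity and (10),
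$$E_{\bar t}\,e^{\omega L_j(r)(v_j\wedge1)}\le1+e^{\omega L_j(r)}E_{\bar t}(v_j\wedge1)\le1+4\bar t_j^{\,\alpha}.$$
By Markov's inequality, the conditional probability of $\mathcal V_r^c$ is at most $1\wedge e^{4K-\omega r}$. This bound is trivially valid for $K>r$ as well.

Let $b=1\wedge\{(a-1/\alpha)/4\}$. Since $1\wedge u\le u^b$, we obtain $\bar\mu(\mathcal V_r^c)\le e^{-b\omega r}$.

For fixed $V$, the numerators of $\Lambda$ and $\Lambda^\circ$ are probability densities in $\varepsilon$. By (8), $E\Lambda(V)\le Cn$ and $E\Lambda^\circ(V)\le Cn$. Fubini's theorem gives the bound on $ET_r$, with $\gamma=(b\omega/2)\wedge(1/8)$.

*The three inequalities.* The indicator of $\mathcal V_r^c$ is nondecreasing in each coordinate. The first inequality therefore follows from Lemma 1 and the monotonicity noted after (9).

For the other two, let $\xi=s/x\le1$. For every integer $k\ge0$, the conditional probability that $1+v_j\ge4^k$ is at most $(1+t_j)2^{-k}$. Splitting according to $4^k\le1+v_j<4^{k+1}$,
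$$E_t\frac{e^{-\xi\theta_{0j}^2/(1+v_j)}}{(1+v_j)^{1/2}}\le(1+t_j)\sum_{k\ge0}4^{-k}e^{-\xi\theta_{0j}^2/4^{k+1}}\le\frac{C(1+t_j)}{1+\xi\theta_{0j}^2}\le\frac{C(1+\bar t_j)}{\xi(1+\theta_{0j}^2)}.$$
Since $\mathbf 1\{u\le x\}\le e^{s-\xi u}$, it follows that
$$E_th_x\le W^{-1}(Cx/s)^s\prod_{j\in S_0}(1+\bar t_j).\tag{14}$$
Multiplying by $e^{-aK}$ and integrating gives the second inequality.

Given $(\tau,\eta,c)$ and the data, $h_x$ and $\Lambda^\circ\mathbf 1_{\mathcal V_r^c}$ depend on disjoint blocks of independent local scales. Apply (14) to the first factor. Apply Lemma 1, on the coordinates outside $S_0$, to the second; this is allowed because (9) also holds for $U^\circ$. Integrating gives the third inequality. ∎

### S4 Noise and design bounds on the sieve

Put
$$Q_V(\delta)=\|U\delta\|^2+\sum_{j\notin S_0}\delta_j^2/v_j.$$
The next lemma plays the role of the null consistency condition of Zhang and Zhang (2012). It needs no design assumption beyond (C2).

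**Lemma 3 (Noise bound).** *Let $r\ge s$. With probability at least $1-e^{-r}$,*
$$\varepsilon^\top U\delta\le8\sqrt{r\,Q_V(\delta)}\qquad\text{for all }V\in\mathcal V_r\text{ and all }\delta.$$

*Proof.* Write $L_j=L_j(r)$. The $k$th smallest $\rho_j$ is at least $k$, so
$$\sum_je^{-2L_j}\le e^{-2}\int_0^\infty\Big(1\wedge\frac{r^2}{u^2}\Big)du\le r,\qquad |\mathcal J_r|\le e^{2r}\prod_j(1+e^{-2L_j})\le e^{3r}.$$
By homogeneity, it suffices to treat $Q_V(\delta)\le1$. The set $J=\{j\notin S_0:v_j>1\}$ belongs to $\mathcal J_r$. Using Cauchy–Schwarz for the last bound,
$$\|U\delta\|\le1,\qquad\sum_{j\notin S_0\cup J}\delta_j^2\le1,\qquad\sum_{j\notin S_0\cup J}\sqrt{L_j}\,|\delta_j|\le\sqrt r.\tag{15}$$

For fixed $J\in\mathcal J_r$, let $G_J(\varepsilon)$ be the supremum of $\varepsilon^\top U\delta$ subject to (15). It is 1-Lipschitz. Let $P$ project onto the span of the columns in $S_0\cup J$, which has dimension at most $2r$. Put $g_j=u_j^\top(I-P)\varepsilon$. These variables vanish on $S_0\cup J$, and
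$$\varepsilon^\top U\delta=(P\varepsilon)^\top U\delta+\sum_j\delta_jg_j.$$
Consequently,
$$G_J\le\|P\varepsilon\|+2\sqrt r+\Big\{\sum_j\big(|g_j|-2\sqrt{L_j}\big)_+^2\Big\}^{1/2}.$$
Each $g_j$ is centred Gaussian with variance at most one, so $E(|g_j|-u)_+^2\le e^{-u^2/2}$. Hence $EG_J\le(\sqrt2+3)\sqrt r\le5\sqrt r$.

Gaussian concentration gives $P(G_J>8\sqrt r)\le e^{-9r/2}$. A union bound over $\mathcal J_r$ completes the proof. ∎

The next proof uses Maurey's random sparsification, as in the transfer principle of Oliveira (2016).

**Lemma 4 (Design bound).** *If $V\in\mathcal V_r$, then $\phi(2r)^2\|\delta\|^2\le3Q_V(\delta)$ for all $\delta$.*

*Proof.* Include each $j\notin S_0$ in a random set $J$, independently, with probability $q_j=v_j\wedge1$. Set $\tilde\delta_j=\delta_j$ on $S_0$, $\tilde\delta_j=\delta_j/q_j$ on $J$, and $\tilde\delta_j=0$ elsewhere. Then
$$E\|U\tilde\delta\|^2\le\|U\delta\|^2+\sum_{j\notin S_0}\delta_j^2(q_j^{-1}-1)\le Q_V(\delta).$$
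By Markov's inequality, $\sum_{j\in J}L_j(r)\le2r$ with probability at least $1/2$. On this event $J\in\mathcal J_{2r}$.

The vectors $\tilde\delta$ and $\delta$ agree on $S=S_0\cup\{j:v_j\ge1\}$. Therefore $\phi(2r)^2\|\delta_S\|^2\le2Q_V(\delta)$. Finally, $\|\delta_{S^c}\|^2\le Q_V(\delta)$ and $\phi\le1$. ∎

### S5 Proof of Theorem 2

We first localize at level $s\ell$. We then compare numerator and denominator shell by shell, a device familiar from Ghosal et al. (2000).

**Step 0: the event.** Let $r_*=M_0s\ell=o(n)$, and let
$$\mathcal R=\{2^{-k}r_*:\ k=0,1,\dots,\ \ 2^{-k}r_*\ge M_0(s\vee\ell)\}.$$
We work on the event where
$$\big|\|\varepsilon\|^2-n\big|\le C\sqrt{n\ell},\qquad\|P_0\varepsilon\|^2\le C(s+\ell),$$
and where, for every $r\in\mathcal R$, the conclusion of Lemma 3 holds and $T_r\le e^{-\gamma r}$. For large $M_0$, its complement has probability at most
$$3e^{-2\ell}+\sum_{r\in\mathcal R}\big(e^{-r}+Cne^{-\gamma r}\big)\le e^{-\ell}.$$
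This event does not depend on $z$. Fix any $z\in\mathcal Z$, and define the increasing sets
$$\mathcal G_r=\{V\in\mathcal V_r:F_V\le\|\varepsilon\|^2+r\}.$$
Put $\hat\delta=\hat\theta_V-\theta_0$ and $\mathcal E_V=\|U\hat\delta\|^2+\sum_j\hat\theta_{V,j}^2/v_j$, so that $\mathcal E_V\ge Q_V(\hat\delta)$. For $r\in\mathcal R$ and $V\in\mathcal V_r$, Lemma 3 gives
$$F_V-\|\varepsilon\|^2=\mathcal E_V-2\varepsilon^\top U\hat\delta\ge\mathcal E_V-16\sqrt{r\mathcal E_V}\ge\tfrac12\mathcal E_V-128r.$$
Thus
$$\mathcal E_V\le258r,\qquad\big|F_V-\|\varepsilon\|^2\big|\le128r\qquad(V\in\mathcal G_r).\tag{16}$$
By (7),
$$\Psi(F_V)/\Psi(\|\varepsilon\|^2)\le e^{-r/8}\qquad(V\in\mathcal V_r\setminus\mathcal G_r).\tag{17}$$

**Step 1: initial localization.** By Theorem 1, Lemma 2 and (17),
$$\Pi(\mathcal G_{r_*}^c\mid y,z)\le e^{C_1s\ell}\big(T_{r_*}+e^{-r_*/8}\big)\le e^{-\gamma r_*/2},\tag{18}$$
provided $M_0$ is large. This step uses no eigenvalue condition.

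**Step 2: refinement.** Assume $\phi(2r_*)\ge\phi_0$. Constants in this step may depend on $\phi_0$. Let $r,2r\in\mathcal R$ and $V\in\mathcal G_{2r}$. By (16) and Lemma 4,
$$\sum_{j\in S_0}\frac{\theta_{0j}^2}{1+v_j}\le2\|\hat\delta\|^2+2\mathcal E_V\le C_2r,\tag{19}$$
where we may take $C_2\ge1$.

Write $UVU^\top=\Sigma_0+\Sigma_1$, where $\Sigma_0$ is the contribution of $S_0$. Since $(I+\Sigma_0)^{-1}\succeq I-P_0$,
$$\begin{aligned}\det(I+\Sigma_0+\Sigma_1)&=\det(I+\Sigma_0)\det\big\{I+\Sigma_1^{1/2}(I+\Sigma_0)^{-1}\Sigma_1^{1/2}\big\}\\&\ge\phi_0^{2s}\prod_{j\in S_0}(1+v_j)\ \det(I+U^\circ VU^{\circ\top}).\end{aligned}\tag{20}$$
Here we also used $\det(I+\Sigma_0)\ge\prod_{j\in S_0}(1+\phi_0^2v_j)$.

Next, $(I-P_0)y=(I-P_0)\varepsilon$, so (3) gives $F_V^\circ\le F_V+\|P_0\varepsilon\|^2$. By (7) and (16),
$$\Psi(F_V)\le e^{3\|P_0\varepsilon\|^2}\,\Psi\big(F_V+\|P_0\varepsilon\|^2\big)\le e^{C(s+\ell)}\,\Psi(F_V^\circ).\tag{21}$$
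Combining (17) and (19)–(21),
$$\Lambda\,\mathbf 1_{\mathcal G_{2r}\setminus\mathcal G_r}\le\phi_0^{-s}\,h_{C_2r}\,\big\{e^{C(s+\ell)}\Lambda^\circ\mathbf 1_{\mathcal V_r^c}+e^{-r/8}\big\}.$$
Integrate using Lemma 2, and divide by the first bound of Theorem 1. The factor $W$ cancels, leaving
$$\Pi(\mathcal G_{2r}\setminus\mathcal G_r\mid y,z)\le(Cr/s)^s\,e^{CR(z)-\gamma r}.$$
Since $R(z)\ge s$, this is at most $e^{-\gamma r/2}$ whenever $r\ge M_1R(z)$, for a large constant $M_1\ge M_0$.

Let $r_z$ be the smallest element of $\mathcal R$ that is at least $M_1R(z)$. If there is none, let $r_z=r_*$. By (6), $M_0R(z)/2\le r_z\le2M_1R(z)$. Summing over the shells and using (18),
$$\Pi(\mathcal G_{r_z}^c\mid y,z)\le2e^{-\gamma r_z/2}.\tag{22}$$

**Step 3: the posterior given $V$.** Let $r\in\mathcal R$ and $V\in\mathcal G_r$. By (16), $|F_V-n|\le C\sqrt{nr}$. By (4) and the chi-square inequality, $(\sigma^2-1)^2\le Cr/n$ outside conditional probability $2e^{-r}$.

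Put $\Gamma=(U^\top U+V^{-1})^{-1}$. The matrix $U\Gamma U^\top=UVU^\top(I+UVU^\top)^{-1}$ has operator norm at most one. By (9), its trace is at most
$$\sum_j\frac{v_j}{1+v_j}\le s+r.$$
Gaussian concentration and (16) give $\|U(\theta-\theta_0)\|^2\le Cr$ outside further conditional probability $e^{-r}$. Taking $r=r_*$ and using (18) proves (i).

Under the eigenvalue condition, Lemma 4 gives $\|\hat\delta\|^2\le Cr$ and $\Gamma\preceq3\phi_0^{-2}I$. Also $\Gamma\preceq V$. Hence $\Gamma_{jj}\le3\phi_0^{-2}(v_j\wedge1)$ and $\mathrm{tr}\,\Gamma\le Cr$. Gaussian concentration now gives $\|\theta-\theta_0\|^2\le Cr$ outside further conditional probability $e^{-r}$.

Take $r=r_z$ and use (22). The total exceptional mass is at most $2e^{-\gamma r_z/2}+4e^{-r_z}$, which is at most $e^{-R(z)}$ for large $M_0$. This proves (ii). ∎

### S6 Proof of Theorem 3

Bounds on random quantities in this section hold with probability tending to one.

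**Step 1: the form of the guidance.** Put $Y_j=u_j^\top y$ and $Z_j=u_j^\top\varepsilon$. The empirical law of the pairs $(Y_j,Z_j)$ converges weakly, in probability, to the law of a centred Gaussian pair $(Y,Z)$ with $\mathrm{Var}\,Z=1$ and $\mathrm{Cov}(Y,Z)=1$. Since $s/p\to0$, it suffices to check this for $j\notin S_0$.

- In case (a), the variables $Y_j=Z_j$ are independent standard normals.
- In case (b), condition on $\varepsilon$ and the columns in $S_0$. The pairs are independent copies of $(G^\top y,G^\top\varepsilon)/\|G\|$, with $G\sim N(0,I_n)$. Moreover, in probability, $\|\varepsilon\|^2/n\to1$, $y^\top\varepsilon/n\to1$ and $\|y\|^2/n\to1+\lim\|\beta_0\|^2/\sigma_0^2$.

In both cases,
$$\|U\|_{\rm op}^2\le Cp/n,\qquad\text{and hence}\qquad p^{-1}\sum_jY_j^2\le C.\tag{23}$$
For (b), we use that a $p\times n$ matrix with independent isotropic rows of bounded sub-Gaussian norm has operator norm at most $\sqrt p+C\sqrt n$ with probability tending to one (Vershynin, 2012, Theorem 5.39).

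Standardization is invariant under increasing affine maps. Thus $z^*$ is obtained by standardizing and clipping
$$\zeta_j=k_n\log(1+|Y_j|/k_n),\qquad k_n=\epsilon\sqrt n/\sigma_0.$$
We have $0\le\zeta_j\le|Y_j|$ and $|Y_j|-\zeta_j\le Y_j^2/(2k_n)$. By (23), the empirical mean and mean absolute deviation of the $\zeta_j$ converge to those of $|Y|$. Their standard deviation $\hat d$ therefore lies in a fixed compact interval $D\subset(0,\infty)$. Define
$$f_{\eta,d}(x)=\exp\Big\{\frac\eta2\,\mathrm{clip}\Big(\frac{|x|-E|Y|}d\Big)\Big\},$$
where the clipping is to $[-C_z,C_z]$. Then, in probability,
$$\sup_{\eta\in[1,2]}\ \frac1p\sum_j\big|e^{\eta z_j^*/2}-f_{\eta,\hat d}(Y_j)\big|\to0.\tag{24}$$

**Step 2: a positive first-order gain.** Define
$$q(v,x)=(1+v)^{-1/2}\exp\Big\{\frac{vx^2}{2(1+v)}\Big\},\qquad g(x)=\frac2\pi\int_0^\infty\frac{q(u^2,x)-1}{u^2}\,du.$$
We have $Eq(v,Z)=1$ and $q(v,x)-1\ge-(v\wedge1)$. By Tonelli's theorem, $g(Z)$ is integrable and $Eg(Z)=0$.

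The function $g$ is even, locally Lipschitz and strictly increasing in $|x|$. The absolute value of a normal variable increases stochastically with the absolute value of its mean. Hence $E\{g(Z)\mid Y\}$ is a strictly increasing function of $|Y|$.

The variable $f_{\eta,d}(Y)$ is a nonconstant, nondecreasing function of $|Y|$. Chebyshev's association inequality gives
$$E\{f_{\eta,d}(Y)g(Z)\}>0.$$
By continuity, this expectation is at least $4\vartheta$ on $[1,2]\times D$, for some $\vartheta>0$. Fix $H$ so large that it remains at least $3\vartheta$ when $Z$ is clipped to $[-H,H]$. Let $\tilde Z_j$ denote $Z_j$ clipped in this way.

Weak convergence is uniform over families of uniformly bounded, uniformly Lipschitz functions. Together with (24), this gives
$$\frac1p\sum_je^{\eta z_j^*/2}g(\tilde Z_j)\ge2\vartheta\qquad\text{for all }\eta\in[1,2].\tag{25}$$

**Step 3: the marginal likelihood.** Let $\delta>0$ be a small constant, to be chosen. Restrict to
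$$\eta\in[1,2],\qquad t_0:=\sqrt n\,\tau\in[\delta n/p,\ 2\delta n/p],\qquad nc^2\ge n\vee2\max_{j\in S_0}w_j^2.$$
This set has probability $e^{-O(\ell)}$ under (1). On it, $t_j\le Ct_0\le C\delta$ and $aK\le Ca\delta^\alpha n$. The last bound uses that $a=0$ or $\alpha>1$.

For $j\in S_0$, restrict $t_j\lambda_j$ as in Section S2. By (12), these coordinates contribute a factor $e^{-O(s\ell)}=e^{-o(n)}$.

Set $\xi_j=\tilde Z_jv_j/(1+v_j)$ outside $S_0$, and $\xi_j=0$ on $S_0$. Taking $\theta=\theta_0+\xi$ in (3) and using $\|u_j\|=1$,
$$\|\varepsilon\|^2-F_V\ge\sum_{j\notin S_0}\frac{v_j\tilde Z_j^2}{1+v_j}-\sum_{j\ne k}\xi_j\xi_k\,u_j^\top u_k-s.$$
Put $m_j=E_tq(v_j,\tilde Z_j)$. Let $\nu$ be the product law of $(v_j)_{j\notin S_0}$ reweighted by $\prod_{j\notin S_0}q(v_j,\tilde Z_j)/m_j$. By independence, the $\nu$-mean of the cross term is at most $\|UE_\nu\xi\|^2$. Jensen's inequality and (9) give
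$$E_t\Big[\det(I+UVU^\top)^{-1/2}e^{(\|\varepsilon\|^2-F_V)/2}\Big]\ge\exp\Big\{\sum_{j\notin S_0}\log m_j-\tfrac12\|UE_\nu\xi\|^2-o(n)\Big\}.\tag{26}$$

We bound the two terms in the exponent. With $v(u)=\{u^{-2}+(nc^2)^{-1}\}^{-1}$,
$$\frac{m_j-1}{t_j}=\frac2\pi\int_0^\infty\frac{q(v(u),\tilde Z_j)-1}{t_j^2+u^2}\,du.$$
The integrand is bounded in absolute value by $C(1\wedge u^{-2})$. By dominated convergence, the right side tends to $g(\tilde Z_j)$ as $t_j\to0$ and $nc^2\to\infty$, uniformly over $|\tilde Z_j|\le H$. For small $\delta$ and large $n$, therefore,
$$\log m_j\ge t_0\big\{e^{\eta z_j^*/2}g(\tilde Z_j)-\vartheta/2\big\}.$$
By (25) and $s=o(p)$, we get $\sum_{j\notin S_0}\log m_j\ge\vartheta pt_0\ge\vartheta\delta n$.

Also $m_j\ge1/2$ and $q(v_j,\tilde Z_j)\le e^{H^2/2}$, so (10) gives $|E_\nu\xi_j|\le Ct_0$. By (23),
$$\|UE_\nu\xi\|^2\le C(p/n)\,p\,t_0^2\le C\delta^2n.$$

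Let $\varphi_n$ be the standard Gaussian density on $\mathbb R^n$, and let $m(y)$ be the likelihood integrated against the unnormalized prior. By (8) and (26), for sufficiently small $\delta$,
$$\log\frac{m(y)}{\varphi_n(\varepsilon)}\ge n\big(\vartheta\delta-C\delta^2-Ca\delta^\alpha\big)-o(n)\ge\frac{\vartheta\delta n}2.\tag{27}$$

**Step 4: conclusion.** Suppose that $\|U(\theta-\theta_0)\|\le\iota\sqrt n$, with $0<\iota<1$. For every $\sigma$, the likelihood is at most
$$\big(2\pi e\,\|y-U\theta\|^2/n\big)^{-n/2}\le\varphi_n(\varepsilon)\exp\big[n\{-\log(1-\iota)+o_P(1)\}\big],$$
uniformly in such $\theta$. The unnormalized prior has mass at most one. Choose $\iota$ with $-\log(1-\iota)\le\vartheta\delta/8$. By (27), this set has posterior mass at most $e^{-\vartheta\delta n/4}$, which proves the first claim.

If $p=O(n)$, then $\|U\|_{\rm op}\le C$ by (23), and the claim for $\|\beta-\beta_0\|^2$ follows. ∎

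### S7 Proof of Theorem 4

Fixing $\beta_{A^c}=0$ amounts to setting $t_j=v_j=0$ outside $A$. All coefficient vectors are then supported in $A$, and $V^{-1}$ is taken on $A$.

(i) Lemma 1 allows $t_j=0$, so Lemma 2 holds with the same variables $T_r$. The proof of Theorem 1 needs lower bounds on $t_j$ only for $j\in S_0\subseteq A$. Lemmas 3 and 4 hold on the same event, by the same proofs. Section S5 therefore applies unchanged, on an event that does not depend on $A$.

(ii) Since $a=0$, we may take $\bar z\equiv C_z$ and $\alpha=1/2$ without changing the prior. Put $r=M_0r_m$. Every $V$ supported on at most $m$ coordinates lies in $\mathcal V_r$, because
$$m\{1+\log_+(p/r)\}\le m\log(ep/m)\le r.$$
Work on the event where $|\|\varepsilon\|^2-n|\le C\sqrt{n\ell}$ and Lemma 3 holds at level $r$. Theorem 1 and (17) give $\Pi_A(\mathcal G_r^c\mid y,z)\le e^{C_1s\ell-r/8}$. For large $M_0$, the prediction bound in Step 3 of Section S5 completes the proof. ∎
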